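# On Uniform Deviations of Discontinuous Empirical Risks for Analytic Time Series Models without Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

For time series that are not strongly mixing, uniform deviation bounds for classification rules usually assume a density or a modulus of continuity, which keeps the data away from the decision boundary. We show that the dynamics can replace this assumption. Consider a stable finite dimensional recursion with iid innovations and moments of some positive order. Suppose that it is affine, or that it is analytic and locally invertible with a bounded state. Then the sign of a polynomial of the state forgets the past exponentially fast, uniformly over polynomials of a given degree. The innovations may be discrete and the stationary law may be fractal. For analytic, locally invertible recursions with an unbounded state, the same holds if the stationary law gives no mass to analytic hypersurfaces. The memory is then only logarithmic in the degree. We deduce Donsker theorems for semialgebraic classes, and deviation bounds for variable selection whose leading term has the iid order when the number of lags is fixed. Examples include ARMA and GARCH models, contracting invertible tanh networks, and ARX models with GARCH(1,1) errors. Counterexamples show that the conclusion fails for infinitely differentiable recursions and for general moving averages with exponentially decaying coefficients.

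**Keywords:** dependence, discontinuous loss, empirical risk, iterated random function, uniform deviation

## 1. Introduction

The performance of empirical risk minimization is controlled by the uniform deviation $\sup_{b\in B}|\hat R(b)-R(b)|$, where $\hat R(b)=n^{-1}\sum_{t=1}^n\rho_t(b)$ is the average loss of a rule $b$ and $R(b)=E\hat R(b)$. Jiang (2009) bounded this quantity for time series that need not be strongly mixing. It is enough that the series be *approximable*, meaning that the remote past has little effect on its present value.

For a continuous loss, approximability passes from the data to the loss. Classification is different, because a tiny change in $x_t$ can change the sign of $x_t'b$. Jiang (2009, Conditions C3 and C4) therefore assumed bounded conditional densities. Later work, reviewed in Section 6, weakened this to a modulus of continuity for the stationary law.

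These assumptions are hardest to meet where approximability is most needed. The standard example of a process that is not strongly mixing is an autoregression driven by coin flips (Andrews, 1984), and it has no conditional density. The same difficulty arises for a recurrent network fed with discrete symbols. Its state can live on a fractal set about which little is known. Does the classical theory of classification survive for such data?

We show that it does for a large class of recursions $X_t=f_{\varepsilon_t}(X_{t-1})$ with iid (independent and identically distributed) innovations $\varepsilon_t$. Let $X_t^{[m]}$ be the state obtained when all but the latest $m$ innovations are redrawn. Our main result is
$$\sup_{\deg h\le D}P[\operatorname{sgn}h(X_t)\ne\operatorname{sgn}h(X_t^{[m]})]\le Ce^{-cm}.$$
It holds for stable affine recursions, and for stable, bounded, locally invertible analytic recursions, with no continuity assumption on any distribution. For unbounded locally invertible analytic recursions, a qualitative condition suffices: the stationary law should not charge analytic hypersurfaces.

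The proof follows the decision boundary backward in time. For a nonlinear recursion, the pulled back boundary can have exponentially growing degree, so a direct compactness argument is unavailable. We measure its complexity by a doubling index instead. These indices telescope along the trajectory, and hence are bounded on average. Under the qualitative condition, a theorem of Siu (1974) then forces them to become exponentially small.

Section 2 states and proves the inequality, and Section 3 converts it into uniform deviation bounds. Sections 4 and 5 give examples. The last one is the ARX-GARCH sign prediction problem of Jiang (2009), which we treat with iid exogenous variables and no densities.

## 2. An Inequality

Let $\{\varepsilon_t\}_{-\infty}^\infty$ be iid in any measurable space. Let $U\subset\mathbb C^d$ be open, and let $\mathcal X\subset U$ be a nonempty closed subset of $\mathbb R^d$. Each innovation value $e$ determines a map $f_e:U\to U$, with $f_e(x)$ jointly measurable. We write $\operatorname{Lip}$ for the Euclidean Lipschitz constant on $U$.

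*Condition (A1): (Analyticity.) Each $f_e$ is holomorphic and maps $\mathcal X$ into $\mathcal X$.*

*Condition (A2): (Stability.) For some $s\in(0,1]$, $x\in\mathcal X$ and $l\ge1$,*
$$E|f_{\varepsilon_1}(x)|^s<\infty,\qquad E\operatorname{Lip}(f_{\varepsilon_1})^s<\infty,\qquad E\operatorname{Lip}(f_{\varepsilon_1}\circ\cdots\circ f_{\varepsilon_l})^s<1.$$

*Condition (A3): (Local invertibility.) The derivative $f_e'(x)$ is invertible for $x\in\mathcal X$, and $E\sup_{x\in\mathcal X}\|f'_{\varepsilon_1}(x)^{-1}\|^s<\infty$ for some $s>0$.*

Under (A1) and (A2), $X_t=\lim_k f_{\varepsilon_t}\circ\cdots\circ f_{\varepsilon_{t-k}}(x)$ exists almost surely, does not depend on $x$, and has a finite $s$th moment (see Diaconis and Freedman, 1999). Denote its law by $\mu$. The superscript $[m]$ means that $\varepsilon_{t-m},\varepsilon_{t-m-1},\dots$ are replaced by independent copies. The sign takes values in $\{-1,0,1\}$.

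**Theorem 1** *(A sign inequality.) Assume (A1), (A2) and one of the following:*

*(a) every $f_e$ is affine;*

*(b) (A3) holds and $\mathcal X$ is bounded;*

*(c) (A3) holds and $\mu(M)=0$ for every locally closed complex submanifold $M\subset\mathbb C^d$ of dimension less than $d$.*

*Then for each $D\ge1$ there are $C_D,c_D>0$ such that, for every real polynomial $h$ of degree at most $D$ and every $m\ge0$,*
$$P[\operatorname{sgn}h(X_0)\ne\operatorname{sgn}h(X_0^{[m]})]\le C_De^{-c_Dm}.\tag{1}$$
*In case (c), the right hand side can be taken to be $CDe^{-cm}$, and for $h\ne0$ and $0<t<1$,*
$$P\Big[|h(X_0)|\le t^D\sup_{x\in\mathbb C^d,\,|x|\le1}|h(x)|\Big]\le CDt^{c},\tag{2}$$
*where $C,c>0$ depend only on the model.*

### 2.1 Remarks

1. Suppose that a 0-1 loss $\rho_t$ is determined by the signs of $J$ such polynomials of $X_t$, and let $\mathcal F_t=\sigma(\varepsilon_u,u\le t)$. Then $E|E(\rho_t|\mathcal F_{t-m})-E\rho_t|\le JC_De^{-c_Dm}$. This is the dependence term of Jiang's triplex inequality.

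2. In cases (a) and (b), $\mu$ may have atoms, and the decision boundary may carry positive mass. Case (a) allows singular matrices.

3. Inequality (2) is an analogue, for possibly singular laws, of the inequality of Carbery and Wright (2001) for log-concave laws.

### 2.2 Examples for the Conditions

Exponential approximability alone gives no rate, even for one fixed classifier. The following result is proved in the Appendix.

**Proposition 1** *Let $a_n\to0$. Each of the following classes contains a stationary series $y_t$ for which the standard deviation of $n^{-1}\sum_{t=1}^nI(y_t>0)$ exceeds $a_n$ for infinitely many $n$:*

*(i) moving averages $\sum_{j\ge0}\theta_j\varepsilon_{t-j}$ of iid fair signs, with $0<\theta_j\le2^{-j}$;*

*(ii) coordinates of bounded recursions that choose between two contracting $C^\infty$ diffeomorphisms of $\mathbb R^2$;*

*(iii) coordinates of bounded recursions that satisfy (A1) and (A2).*

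By (i), the density conditions of Jiang (2009) cannot simply be deleted in his general $MA(\infty)$ setting. By (ii) and (iii), case (b) needs both analyticity and some condition like (A3).

### 2.3 Proving the Sign Inequality

We look backward from time 0. Put
$$f_i=f_{\varepsilon_{1-i}},\qquad g_{j,i}=f_{j+1}\circ\cdots\circ f_i,\qquad Y_j=X_{-j},\qquad h_j=h\circ g_{0,j},$$
and let $\mathcal G_j=\sigma(\varepsilon_0,\dots,\varepsilon_{1-j})$. Then $h(X_0)=h_j(Y_j)$. The function $h_j$ is $\mathcal G_j$-measurable, while $Y_j$ is independent of $\mathcal G_j$ and has law $\mu$. By (A2) and submultiplicativity, $E\operatorname{Lip}(g_{j,i})^s\le Ce^{-c(i-j)}$.

Let $S$ be the support of $\mu$. By stationarity and continuity, $f_e(S)\subset S$ for almost every $e$, and we discard the other $e$. For a point $x_*\in S$, write $S(t)=\{x\in S:|x-x_*|\le t\}$.

Let $F_k(\delta)$ be the event that, for some $j<k$, $\operatorname{sgn}h_j$ is constant on $\{x\in S:|x-Y_j|\le\delta\}$. Redrawing the innovations replaces $Y_m$ by a copy $Y_m'$, and moves $Y_j$ within $S$ by at most $\operatorname{Lip}(g_{j,m})|Y_m-Y_m'|$. With $k=\lfloor m/2\rfloor$, Markov's inequality gives
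$$P[\operatorname{sgn}h(X_0)\ne\operatorname{sgn}h(X_0^{[m]})]\le P[F_k(\delta)^c]+C\delta^{-s}e^{-cm}.\tag{3}$$

We call an event *likely* if it fails with probability at most $Ce^{-ck}$. The constants never depend on the coefficients of $h$, and we may always take $k$ large. By (3), it suffices to show that $F_k(\delta)$ is likely for some $\delta>0$. The first two lemmas below are proved in the Appendix.

**Lemma 1** *Let $\eta,\delta>0$. For every large enough $L$, it is likely that all but $\eta k$ of the times $j\in[0,k)$ satisfy*
$$|g_{j,i}(x)-Y_j|\le\delta\quad\text{for all }i\ge j+L\text{ and all }x\in U\text{ with }|x-x_*|\le1.\tag{4}$$

**Lemma 2** *Let $\mathcal U$ be a uniformly bounded, uniformly equicontinuous family of real functions on $S$. Let $u_j\in\mathcal U$ be $\mathcal G_j$-measurable, and let $\eta>0$. Then $|\sum_{j<k}\{u_j(Y_j)-\int u_j\,d\mu\}|\le\eta k$ is likely, with constants depending only on $\mathcal U$, $\eta$ and the model.*

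Fix $\varrho>0$. Let $\zeta:S\to[0,1]$ be Lipschitz, equal to 1 on $S(\varrho)$ and to 0 outside $S(2\varrho)$. Put $[u]=\max_{S(\varrho)}|u|$. We call $u$ *$N$-regular* if $[u]>0$ and $u$ is Lipschitz on $S(3\varrho)$ with constant $N[u]$.

**Lemma 3** *Let $N,\theta>0$ and $\delta=\min\{\varrho,1/(2N)\}$. It is likely that either $F_k(\delta)$ occurs, or $h_j$ is $N$-regular for fewer than $\theta k$ times $j<k$.*

**Proof for Lemma 3** Set $u_j=\zeta\cdot(|h_j|/[h_j]-1/2)_+$ if $h_j$ is $N$-regular, and $u_j=0$ otherwise. These functions are uniformly bounded and uniformly Lipschitz. In the regular case, $u_j$ equals $1/2$ at some point of $S(\varrho)$. Balls of a fixed radius centered in this compact set have $\mu$-mass bounded below, so $\int u_j\,d\mu\ge p$ for a constant $p>0$.

Apply Lemma 2 with $\eta=p\theta/2$. On its likely event, the presence of $\theta k$ regular times forces $u_j(Y_j)>0$ for some $j$. Then $Y_j\in S(2\varrho)$ and $|h_j(Y_j)|>[h_j]/2$, so $F_k(\delta)$ occurs. Q.E.D.

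**Proof for Theorem 1, case (a)** The restrictions to $S$ of polynomials of degree at most $D$ form a finite dimensional space, which contains every $h_j$. For large $\varrho$, $[\cdot]$ is a norm on this space. Hence there is an $N$ for which every nonzero element is $N$-regular. If some $h_j$ with $j<k$ vanishes on $S$, then $F_k(\delta)$ occurs. Otherwise every $h_j$ is regular, and Lemma 3 applies. Q.E.D.

**Proof for Theorem 1, cases (b) and (c)** We may assume that $h$ is not constant.

*Step 1: Coordinates.* The set $S$ may lie in a lower dimensional manifold, which we locate first. A *$q$-chart* at $x\in S$ is a biholomorphic map $\chi$ from a neighborhood $O\subset U$ of $x$ onto the ball of radius 3 in $\mathbb C^d$, such that $\chi(x)=0$ and $\chi(S\cap O)\subset\mathbb C^q\times\{0\}$. We also require $O$ to lie within distance 1 of $x$.

In case (c), take $q=d$, any $x_*\in S$, and an affine chart $\chi$ at $x_*$. In case (b), take the smallest $q$ for which some $x_*\in S$ has a $q$-chart $\chi$. Let $\Delta_t$ be the open ball of radius $t$ in $\mathbb C^q$, and put
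$$O_t=\{|\chi|<t\},\qquad M_t=\chi^{-1}(\Delta_t\times\{0\}),\qquad\|u\|_t=\sup_{M_t}|u|.$$
Choose $\varrho$ so that the closed ball of radius $3\varrho$ about $x_*$ in $\mathbb C^d$ lies in $O_{1/2}$.

Case (b) requires two observations. First, every $x\in S$ has a $q$-chart. Indeed, $g_{0,j}(x)\to X_0$ and $\mu(O_1)>0$, so some finite composition of the $f_e$ sends $x$ into $O_1$. This composition preserves $S$ and is locally biholomorphic at $x$, so we can pull the chart back. If $q=0$, then $S$ is compact and discrete, hence finite, and (1) follows at once from (3). So let $q\ge1$.

Second, we have a *uniqueness property*: a holomorphic function $u$ on $M_2$ that vanishes on a relatively open neighborhood $W$ of $x_*$ in $S$ vanishes identically. If not, take a partial derivative of $u$ of lowest order that does not vanish on all of $W$. It has the form $\partial_i\tilde u$, where $\tilde u=0$ on $W$. Near a point of $W$ where $\partial_i\tilde u\ne0$, the set $S$ lies in the $(q-1)$-dimensional manifold $\{\tilde u=0\}$. This contradicts the choice of $q$.

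*Step 2: Images contain balls.* Put
$$\lambda(j,i)=\sum_{j<l\le i}\Big(1+\log^+\sup_{x\in\mathcal X}\|f_l'(x)^{-1}\|\Big).$$
In case (b), fix finitely many $q$-charts whose sets $O_{1/2}$ cover $S$. Let $\tilde\chi$ denote $\chi$, or one of these charts, or in case (c) a translation.

Suppose that $j<i$, $Y_i\in S(3\varrho)$, and $g_{j,i}(O_2)\subset\{|\tilde\chi|<1\}$. Then $G=\tilde\chi\circ g_{j,i}\circ\chi^{-1}$ maps $\Delta_2$ into $\Delta_1$, since its last $d-q$ coordinates vanish by the uniqueness property. We claim that, for a constant $C_0\ge1$,
$$G(\Delta_1)\ \text{ contains the closed ball of radius }e^{-C_0\lambda(j,i)}\text{ about }\tilde\chi(Y_j)\text{ in }\mathbb C^q.\tag{5}$$

At $w=\chi(Y_i)$, the chain rule gives $\|G'(w)^{-1}\|\le A:=Ce^{\lambda(j,i)}$. The Cauchy estimates bound the second derivatives of $G$ on $\Delta_1$ by a constant. Thus $G'(w)^{-1}G'$ is within $1/2$ of the identity on a ball of radius $c/A$ about $w$. By the contraction mapping principle, the image of this ball contains a ball of radius $c'/A^2$ about $G(w)$. This proves (5).

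*Step 3: The doubling indices telescope.* Call $j$ a *return* if $Y_j\in S(2\varrho)$ and (4) holds with $\delta=\varrho$. By Lemma 2, applied to $\zeta$, a fixed positive fraction of the times in $[k/2,k)$ are likely to have $Y_j\in S(2\varrho)$. By Lemma 1, we can fix $L$ so that the same is true of returns.

Hence there are $\theta,C_1,c>0$, independent of $D$, for which the following event $\mathcal E$ is likely:

- there are returns $j_1<\dots<j_J$ in $[k/2,k)$, at least $L$ apart, with $J\ge\theta k$;
- $\lambda(0,k)\le C_1k$;
- $\operatorname{Lip}(g_{0,j})\le e^{-ck}$ for all $j\ge k/2$.

The last two statements follow from (A3), (A2) and Markov's inequality.

Work on $\mathcal E$. By (4), $g_{j_l,j_{l'}}$ maps $O_2$ into $O_1$ whenever $l<l'$. By Step 2, it maps $M_2$ into $M_1$. Therefore
$$\|h_{j_{l+1}}\|_2\le\|h_{j_l}\|_1.\tag{6}$$

The sets $g_{0,j_l}(O_2)$ contain $X_0$ and have diameter at most $2e^{-ck}$. So they all lie in $\{|\tilde\chi|<1\}$ for one $\tilde\chi$ with $|\tilde\chi(X_0)|<1/2$. In case (c) we take $\tilde\chi(x)=x-X_0$. The function $u=h\circ\tilde\chi^{-1}$ on $\Delta_3$ satisfies
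$$\sup_{\Delta_1}|u|\le t^{-D'}\sup_{|w-\tilde\chi(X_0)|\le t}|u(w)|,\qquad0<t\le1/2.\tag{7}$$
In case (c) this is the Bernstein inequality for polynomials, with $D'=D$. In case (b) it holds for some $D'$ depending on $D$, for the following reason. The function $u$ ranges over a finite dimensional space, and each nonzero element has a nonzero derivative of some order at each point. By compactness, derivatives up to a fixed order at any point of $\bar\Delta_1$ control $\sup_{\Delta_1}|u|$. The Cauchy estimates then give (7).

Combining (5) and (7),
$$\|h_{j_1}\|_2\le\sup_{\Delta_1}|u|\le e^{C_0C_1D'k}\|h_{j_J}\|_1.\tag{8}$$
If $\|h_{j_J}\|_1=0$, then $F_k(\varrho)$ occurs. Otherwise the *doubling indices* $\iota_l=\log(\|h_{j_l}\|_2/\|h_{j_l}\|_1)\ge0$ are all defined, and (6) and (8) give
$$\sum_{l=1}^J\iota_l\le C_0C_1D'k.\tag{9}$$

*Step 4: Case (b).* By (9), at least $\theta k/2$ of the indices are at most $A=2C_0C_1D'/\theta$. Consider holomorphic functions $u$ on $M_2$ with $\|u\|_1=1$ and $\|u\|_2\le e^A$. They are uniformly Lipschitz on $S(3\varrho)$, by the Cauchy estimates. Also $[u]$ is bounded away from zero. Otherwise Montel's theorem would give a limit with $\|u\|_1=1$ that vanishes on $S(\varrho)$, against the uniqueness property. Thus at least $\theta k/2$ of the $h_j$ are $N$-regular, for an $N$ depending on $A$. Lemma 3 completes case (b).

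*Step 5: Lelong numbers.* In the rest of the proof we are in case (c), and no constant depends on $D$. Let $\mathcal P$ be the set of plurisubharmonic functions $\varphi\le0$ on $\Delta_2$ with $\sup_{\Delta_1}\varphi\ge-1$. For $|w|\le1/2$ and $T\ge1$, put
$$\nu_T(\varphi,w)=-T^{-1}\sup_{|w'-w|\le e^{-T}}\varphi(w').$$
We use three known facts. For the first two, see Hörmander (1994, Chapters 3 and 4).

- The supremum is convex in $T\ge0$ and nonpositive at $T=0$. Hence $\nu_T$ decreases as $T$ increases. Its limit is the Lelong number of $\varphi$ at $w$.
- The set $\mathcal P$ is compact in $L^1_{\rm loc}$, and $\nu_T$ is jointly continuous in $(\varphi,w)$. Upper semicontinuity of the supremum is Hartogs' lemma. Lower semicontinuity follows from the submean inequality and continuity in the radius.
- For each $a>0$, the points where the Lelong number is at least $a$ form a proper analytic subset of $\Delta_2$ (Siu, 1974).

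A proper analytic subset is a countable union of lower dimensional submanifolds. So the Lelong number at $\chi(x)$ vanishes for $\mu$-almost every $x\in O_2$.

Let $\tilde\zeta$ be a Lipschitz cutoff equal to 1 on $S(2\varrho)$ and to 0 outside $S(3\varrho)$. By Dini's theorem, $\int\tilde\zeta(x)\nu_T(\varphi,\chi(x))\,\mu(dx)\to0$ uniformly over $\mathcal P$. Fix an integer $T$ for which these integrals are at most $\eta=\theta^2/(8eC_0C_1)$.

Each $h_j$ is nonconstant near $x_*$, because $g_{0,j}$ is locally invertible there. Thus
$$\varphi_j=\frac{\log(|h_j\circ\chi^{-1}|/\|h_j\|_2)}{\log(\|h_j\|_2/\|h_j\|_1)}$$
is a $\mathcal G_j$-measurable element of $\mathcal P$. Apply Lemma 2 to $u_j=\tilde\zeta\cdot\nu_T(\varphi_j,\chi(\cdot))$. With $V_l=\nu_T(\varphi_{j_l},\chi(Y_{j_l}))$, it is likely that $\mathcal E$ occurs and $\sum_lV_l\le2\eta k$.

*Step 6: Some index is exponentially small.* Work on this last event. For $l\le J':=J-T$, put $\Lambda_l=C_0\lambda(j_l,j_{l+T})\ge T$. By (6), then (5) with $\tilde\chi=\chi$, and the monotonicity of $\nu_T$,
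$$\sum_{i=1}^T\iota_{l+i}\le\log\frac{\|h_{j_l}\|_2}{\|h_{j_{l+T}}\|_1}\le\iota_l\Lambda_lV_l.$$
Also $\sum_l\Lambda_l/T\le C_0C_1k$ and $J'\ge\theta k/2$. The arithmetic-geometric mean inequality gives
$$\prod_{l=1}^{J'}\frac{(\iota_{l+1}\cdots\iota_{l+T})^{1/T}}{\iota_l}\le\prod_{l=1}^{J'}\frac{\Lambda_l}{T}V_l\le\Big(\frac{2C_0C_1}\theta\cdot\frac{4\eta}\theta\Big)^{J'}=e^{-J'}.$$
The logarithm of the left side telescopes to $T^{-1}\sum_{i=1}^T\sum_{l=1}^i\log(\iota_{J'+l}/\iota_l)$. This is at least $T\log(\min\iota_l/\max\iota_l)$. By (9),
$$\min_l\iota_l\le C_0C_1Dk\,e^{-\theta k/(2T)}.$$

By Montel's theorem and the maximum principle, there is an $\iota_*>0$ with the following property. If $\log(\|u\|_2/\|u\|_1)\le\iota_*$, then $u/\|u\|_2$ is within $1/3$ of a unimodular constant on $M_1$. For $k\ge C\log(2D)$, this applies to some $h_{j_l}$, and then $F_k(\varrho)$ occurs. For smaller $k$, the bound $P[F_k(\varrho)^c]\le CDe^{-ck}$ is trivial once $c$ is small. This proves (1) in the stated form.

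For the same $l$, (6) and (8) give
$$|h(X_0)|\ge\tfrac12\|h_{j_l}\|_2\ge\tfrac12e^{-C_0C_1Dk}\sup_{|x-X_0|\le1}|h|\ge\tfrac12e^{-C_0C_1Dk}(1+|X_0|)^{-D}\sup_{|x|\le1}|h|.$$
The event $1+|X_0|\le e^k$ is likely. Taking $k$ to be a small multiple of $\log(1/t)$ proves (2). Q.E.D.

## 3. Uniform Deviation

Let $x_t\in\mathbb R^K$ be a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. Call a vector *sparse* if it has at most $v$ nonzero components, where $1\le v\le K$. Let $B$ be the set of $\ell$-tuples $b=(b_1,\dots,b_\ell)$ of sparse vectors, and let
$$\rho_t(b)=\Psi(\operatorname{sgn}x_t'b_1,\dots,\operatorname{sgn}x_t'b_\ell),$$
where $\Psi$ is a given function with values in $\{0,1\}$. Classification loss has this form when the response is included in $x_t$. Probabilities of suprema are outer probabilities if necessary.

*Condition (B): For some $\tau\ge1$, all sparse $\beta$ and all $m\ge0$,*
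$$P[\operatorname{sgn}(\beta'x_0)\ne\operatorname{sgn}(\beta'x_0^{[m]})]\le2e^{-m/\tau}.$$

Theorem 1 supplies this condition. We allow square roots in order to cover volatility models.

**Proposition 2** *Assume the conditions of Theorem 1, and let $x_t$ be a function of $X_{t-r-1}$ and $\varepsilon_{t-r},\dots,\varepsilon_t$. Suppose that, for fixed values of these innovations, each component of $x_t$ is a polynomial of degree at most $D$ in $X_{t-r-1}$ and in a common list of at most $r+1$ square roots. These are square roots of affine functions of $X_{t-r-1}$ that are positive on the support of $\mu$.*

*Then (B) holds with $\tau$ depending only on the model, $D$ and $r$. In case (c), or if there are no square roots, one can take $\tau=C(r+1)$ with $C$ independent of $r$.*

**Proof for Proposition 2** Condition on $\varepsilon_{t-r},\dots,\varepsilon_t$. For $a>0$, the sign of $A_1+A_2\sqrt a$ is determined by the signs of $A_1$, $A_2$ and $A_1^2-A_2^2a$. Eliminating the roots in turn, we see that $\operatorname{sgn}(\beta'x_t)$ is determined by the signs of at most $3^{r+1}$ polynomials in $X_{t-r-1}$, each of degree at most $2^{r+1}D$. Apply (1) to each with lag $m-r-1$.

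In case (c), or without roots, the probability in (B) is at most $\min\{1,e^{C(r+1)-cm}\}$. This is at most $2e^{-m/\tau}$ for a suitable multiple $\tau$ of $r+1$. In the other cases the same argument applies with constants depending on $r$. Q.E.D.

The next theorem is proved in the Appendix.

**Theorem 2** *Assume (B). There is a $C$ depending only on $\ell$ such that, for all $n\ge3$ and $u>0$, with probability at least $1-Ce^{-u}$,*
$$\sup_{b\in B}|\hat R(b)-R(b)|\le C\sqrt{\frac{\tau\{v\log(eK/v)+u\}}n}+\frac{C\tau\{v^2\log(nK)+u\}^2(\log n)^2}n.\tag{10}$$
*If the process and $B$ do not change with $n$, then $\sqrt n(\hat R-R)$ converges weakly in $\ell^\infty(B)$ to a tight Gaussian process.*

### 3.1 Remarks

4. For bounded $\tau$, the first term of (10) has the order familiar from iid data, with no extra logarithm. The second term is negligible when $v$, $\log K$ and $u$ are at most a small power of $n$.

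5. The sets in a semialgebraic family are given by a fixed Boolean formula in the signs of finitely many polynomials of bounded degree. Taking monomials as the components of $x_t$ puts every such family in the above form. The last conclusion of Theorem 2 then says that the family is a *Donsker class*.

## 4. An Affine Example and a Bounded Example

First let $X_t=A_tX_{t-1}+B_t$, where the pairs $(A_t,B_t)$ are iid.

*Condition (C1): $E(\|A_1\|+|B_1|)^s<\infty$ for some $s>0$, and the top Lyapunov exponent $\inf_ll^{-1}E\log\|A_1\cdots A_l\|$ is negative.*

Then $E\|A_1\cdots A_l\|^s<1$ for some $l$ and all small $s$. So case (a) applies with $U=\mathbb C^d$. This covers causal vector ARMA models and random coefficient autoregressions. It also covers GARCH$(p,q)$ models, whose squared volatilities follow an affine recursion (Bougerol and Picard, 1992).

Next let $X_t=\tanh(WX_{t-1}+\varepsilon_t)$, with $\tanh$ acting on each coordinate.

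*Condition (C2): $W$ is invertible, $\|W\|<1$, and $Ee^{s|\varepsilon_1|}<\infty$ for some $s>0$.*

Take $\mathcal X=[-1,1]^d$ and $U=\{|\operatorname{Im}x|<\delta\}$. For small $\delta$ we have $\operatorname{Lip}(f_e)\le\|W\|/\cos^2\delta<1$. Since $f_e$ preserves $\mathbb R^d$, it also preserves $U$. On $\mathcal X$ we have $\|f_e'(x)^{-1}\|\le Ce^{2|e|}$. So case (b) applies. Proposition 2 and Theorem 2 now give:

**Proposition 3** *Under (C1) or (C2), every semialgebraic family is a Donsker class for $X_t$. Under (C1), the same holds for $(X_t,\dots,X_{t-r})$ with any fixed $r$. It also holds for the returns $(y_t,\dots,y_{t-r})$ of a GARCH$(p,q)$ model with positive intercept whose affine recursion satisfies (C1).*

For example, linear classifiers on the state of a network satisfying (C2) have uniform deviation $O_P(n^{-1/2})$ when the inputs are iid symbols from a finite alphabet. No margin is required.

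## 5. An Unbounded Nonlinear Example

Consider the ARX model with GARCH(1,1) errors,
$$y_t=\sum_{i=1}^p\phi_iy_{t-i}+w_t+\sigma_t\eta_t,\qquad\sigma_{t+1}^2=\alpha_0+(\alpha_1\eta_t^2+\beta_1)\sigma_t^2.$$
Here $\varepsilon_t=(\eta_t,z_t)$ is iid, $z_t$ is a vector of exogenous variables, and $w_t$ is a function of $z_t$. The dimension of $z_t$ may grow with $n$, while the coefficients and the law of $(\eta_t,w_t)$ stay fixed.

*Condition (D1): $p\ge1$, $\phi_p\ne0$, and $1-\sum_i\phi_iz^i$ has no root in the closed unit disc.*

*Condition (D2): $\alpha_0,\beta_1>0$, $\alpha_1\ge0$, and $E\log c_1<0$, where $c_t=\alpha_1\eta_t^2+\beta_1$.*

*Condition (D3): $E(|\eta_1|+|w_1|)^s<\infty$ for some $s>0$.*

We predict the sign of $y_t$ from $\tilde x_t=(1,y_{t-1},\dots,y_{t-r},z_t')'$. The loss is $\rho_t(b)=|I(y_t>0)-I(\tilde x_t'b>0)|$, and $B$ consists of all $b$ with at most $v$ nonzero components.

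The state is $X_t=(\xi_t,y_t,\dots,y_{t-p+1})$, where $\xi_t=\sigma_{t+1}^2$. If $\Phi$ is the companion matrix and $\mathbf e$ is the first basis vector, the maps are
$$f_{\varepsilon_t}(\xi,y)=\big(\alpha_0+c_t\xi,\ \Phi y+(\eta_t\sqrt\xi+w_t)\mathbf e\big).$$
They satisfy (A1) with $U=\{\operatorname{Re}\xi>\alpha_0/2\}\times\mathbb C^p$ and $\mathcal X=[\alpha_0,\infty)\times\mathbb R^p$.

The Lipschitz constant of $f_{\varepsilon_l}\circ\cdots\circ f_{\varepsilon_1}$ is at most
$$c_1\cdots c_l+\|\Phi^l\|+C\sum_{i=1}^l\|\Phi^{l-i}\|\,|\eta_i|\,c_1\cdots c_{i-1}.$$
Since $Ec_1^s<1$ for small $s$, this gives (A2). The derivative is block triangular with diagonal blocks $c_t\ge\beta_1$ and $\Phi$. Its inverse has norm at most $C(1+|\eta_t|)$, which gives (A3). The remaining condition is verified in the Appendix.

**Lemma 4** *Under (D1) to (D3), if $c_1$ is not almost surely constant, then case (c) of Theorem 1 holds.*

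If $c_1$ is constant, then so is $\sigma_t$, and the model is affine. Either way, Proposition 2 gives $\tau=C(r+1)$ for $x_t=(y_t,\tilde x_t')'$.

**Proposition 4** *Under (D1) to (D3), inequality (10) holds with $K=\dim(z_t)+r+2$ and $\tau=C(r+1)$. In particular, suppose that $r$ and $v$ are at most powers of $\log n$, and that $\dim(z_t)$ is at most a power of $n$. Then for $0<\gamma\le1/5$,*
$$P\Big[\sup_{b\in B}|\hat R(b)-R(b)|>n^{-0.5+\gamma}\Big]=O(e^{-n^\gamma}).$$
*For fixed $r$, every semialgebraic family is a Donsker class for $(y_t,\dots,y_{t-r})$.*

The probability bound follows by taking $u=n^\gamma$. It is the conclusion of Jiang (2009, Proposition 4) for this model. It needs no densities, no bound on $z_t$ or $b$, and no normalized coefficient. On the other hand, our $(\eta_t,z_t)$ are iid, whereas Jiang allows a strongly mixing driving sequence.

## 6. Discussion

Theorem 1 and Proposition 1 show that, without densities, the structure of the model determines whether approximability passes to a classification loss. Exponential forgetting of the state is not enough, and neither is smoothness. Affine structure is enough, and so is analytic, locally invertible structure in cases (b) and (c).

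Several restrictions remain. The constants in Theorem 1 come from compactness and are not explicit. Threshold models, ReLU networks and nonlinear maps with critical points in $\mathcal X$ are not covered. We also do not claim that the dependence on $r$ in Proposition 4 is optimal.

Earlier work on discontinuous classes follows two main lines. One assumes mixing (Yu, 1994; Arcones and Yu, 1994; Dedecker, Kroll, Merlevède and Wendler, 2026), which can fail for discrete innovations. The other uses weaker dependence conditions together with regularity of a marginal or conditional law. It includes Dedecker and Prieur (2007), Wu (2008), Hörmann (2008), Berkes, Hörmann and Schauer (2009), and Phandoidaen and Richter (2022). Closest in purpose are Dehling, Durieu and Volný (2009) and Durieu and Tusche (2014). They allow discrete innovations in linear processes, but assume a modulus of continuity for the stationary distribution function.

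Special structures have been treated before. For monotone maps, Dubins and Freedman (1966) obtained exponential forgetting of half-lines from a splitting condition. Regularity near hyperplanes is known for irreducible proximal products of invertible matrices (Guivarc'h, 1990). Decay properties are also known for self-similar and conformal systems (Kleinbock, Lindenstrauss and Weiss, 2004; Das, Fishman, Simmons and Urbański, 2021). The idea of Lemma 3, that each scale gives a fresh chance to leave the boundary, comes from this literature, and case (a) is close to it. Gorodetski, Kleptsyn and Monakov (2022) bound the mass of small balls for general bi-Lipschitz systems. To our knowledge, cases (b) and (c), which concern hypersurfaces and maps that are neither linear nor conformal, are new.

Doubling indices are a standard tool for nodal sets (Donnelly and Fefferman, 1988). Compact families of plurisubharmonic functions are standard in complex dynamics, where Dinh, Nguyên and Sibony (2010) obtain estimates related to (2) for equilibrium measures. Our contribution is the telescoping along random returns in Steps 3 and 6. Theorem 2 combines standard chaining with the random sampling construction of Clarkson (1987).

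## Appendix A.

**Proof of Lemma 1** Put $W_{j,i}=\operatorname{Lip}(g_{j,i})(1+|f_{i+1}(x_*)-x_*|)$. The left side of (4) is at most $\sum_{i'\ge i}W_{j,i'}$. By (A2), $EW_{j,i}^s\le Ce^{-3a(i-j)}$ for some $a>0$.

Call the integer interval $[j,i]$ *bad* if $i\ge j+L$ and $W_{j,i}>e^{-a(i-j)}$. This has probability at most $Ce^{-2a(i-j)}$, and disjoint intervals give independent events. For large $L$, (4) can fail only at the left endpoint of a bad interval.

Scanning from the left, we can cover all such endpoints in $[0,k)$ by disjoint bad intervals that start in $[0,k)$. If there are more than $\eta k$ endpoints, these intervals have total length above $\eta k$. Summing over all such families bounds the probability by
$$e^{-a\eta k}\Big(1+\sum_{l\ge L}Ce^{-2al}e^{a(l+1)}\Big)^k.$$
For large $L$ this is at most $e^{-a\eta k/2}$. Q.E.D.

**Proof of Lemma 2** We may assume that $|u|\le1$ for $u\in\mathcal U$. Choose $\delta$ so that these functions vary by at most $\eta/8$ over distance $\delta$. Put $\hat Y_j=g_{j,j+L}(x_*)\in S$. Take $L$ so large that $P[|\hat Y_j-Y_j|>\delta]\le\eta/16$ and Lemma 1 applies with $\eta/16$.

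Then $\sum_{j<k}|u_j(Y_j)-u_j(\hat Y_j)|\le\eta k/4$ is likely. Since $(Y_j,\hat Y_j)$ is independent of $\mathcal G_j$, we also have $|E\{u_j(\hat Y_j)|\mathcal G_j\}-\int u_j\,d\mu|\le\eta/4$.

Finally, $u_j(\hat Y_j)-E\{u_j(\hat Y_j)|\mathcal G_j\}$ is $\mathcal G_{j+L}$-measurable. These terms form bounded martingale differences along each residue class modulo $L$. By the Azuma-Hoeffding inequality, their sum is likely to be at most $\eta k/2$ in absolute value. Q.E.D.

**Proof of Proposition 1** (i) Split the lags into consecutive blocks of even sizes $m_1,m_2,\dots$, and give all lags in block $l$ the same weight. Once the sizes are chosen, let the weights decrease so fast that $\operatorname{sgn}y_t$ is the sign of the first nonzero block sum of the innovations.

Let $p_l>0$ be the probability that the first $l-1$ block sums vanish. It does not depend on $m_l$. Put $n=m_1+\dots+m_l$ and $Z=\sum_{t=1-n}^n\varepsilon_t$. The indicator $I(y_t>0)$ is increasing in every innovation, so it has nonnegative covariance with each of them. Its covariance with the $l$th block sum $Z_l$ is $p_lE|Z_l|/2\ge p_l\sqrt{m_l/8}$.

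So the covariance of $n^{-1}\sum_{t=1}^n I(y_t>0)$ with $Z$ is at least $p_l\sqrt{m_l/8}$, while $Z$ has variance $2n$. If $m_l\ge n/2$, the standard deviation in question is at least $p_l/6$. Choose $m_l$ inductively so large that $m_l\ge n/2$ and $a_n<p_l/6$.

(ii) Let $u_t=(u_{t-1}+2\varepsilon_t)/3$. It takes values in a Cantor set on which each digit is locally constant. So $\varepsilon_{t-j}=\psi_j(u_t)$ for a compactly supported smooth function $\psi_j$. Take the weights in (i) so small that $\psi=\sum\theta_j\psi_j$ is smooth and $|\psi'|\le1/2$. Then $y_t=\psi(u_t)$, and $(u_t,y_t)$ is driven by the contracting diffeomorphisms
$$(u,y)\mapsto\big(u',\ \psi(u')+\{y-\psi(u)\}/3\big),\qquad u'=(u\pm2)/3.$$

(iii) Let $m_l$ be odd, and let $q_l$ be a real polynomial within $1/2$ of $\sum_{j<m_l}\psi_j$ on $[-1,1]$. With probability $2^{-l}$, independently of $\varepsilon_t$, apply the map $(u,y)\mapsto((u+2\varepsilon_t)/3,\kappa_lq_l(u))$. For small $\kappa_l>0$, these maps are uniform contractions of $\{|u|<2\}\times\mathbb C$ that preserve $[-1,1]^2$.

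When index $l$ is used, $y_t$ has the sign of $\varepsilon_{t-1}+\dots+\varepsilon_{t-m_l}$. The calculation in (i) gives a standard deviation of at least $2^{-l}/4$ at $n=m_l$. Take $m_l$ large. Q.E.D.

**Proof of Theorem 2** Write $Q$ for the law of $x_0$, and regard each loss as a function $\rho_b$ on $\mathbb R^K$. Put $H=v\log(eK/v)$ and $H_*=v^2\log(nK)$.

*Brackets.* Fix a support of size $v$. For $j\le v$ vectors $a_1,\dots,a_j\in\mathbb R^v$, let $\Gamma$ be the set of their strictly positive combinations. Put
$$N_\Gamma=\{x:a_i'x>0>a_l'x\text{ for some }i,l\}.$$
Outside $N_\Gamma$, the sign of $\beta'x$ is the same for all $\beta\in\Gamma$.

The sets $N_\Gamma$ form a class of VC dimension at most $Cv^3$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), some set $Z$ of at most $(nv)^C$ points meets every $N_\Gamma$ of probability above $1/n$. Add a basis of $\mathbb R^v$ to $Z$.

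Given $\beta$, consider the pointed polyhedral cone
$$\{a:\operatorname{sgn}(a'x)\in\{0,\operatorname{sgn}(\beta'x)\}\text{ for all }x\in Z\}.$$
By Carathéodory's theorem, $\beta$ lies in a $\Gamma$ generated by at most $v$ extreme rays of this cone. The corresponding $N_\Gamma$ misses $Z$, so it has probability at most $1/n$. Each extreme ray is determined, up to sign, by $v-1$ points of $Z$. Counting all supports, at most $e^{CH_*}$ sets $\Gamma$ arise.

A class of VC dimension $v$ has $L_1(Q)$ covering numbers at most $(C/\delta)^v$ (Haussler, 1995). Hence $\{\rho_b\}$ has a $2^{-i}$-net of size at most $e^{C(H+vi)}$. Let $\pi_ib$ be a nearest element of this net, and let $I=\lceil\log_2n\rceil$.

Given $b$, take the cones $\Gamma_1,\dots,\Gamma_\ell$ of its components, and a fixed representative $b^*$ of their product. Then
$$|\rho_b-\pi_Ib|\le1_N,\qquad N=N_{\Gamma_1}\cup\dots\cup N_{\Gamma_\ell}\cup\{\rho_{b^*}\ne\pi_Ib\},\qquad Q(N)\le(\ell+1)/n.$$
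There are at most $e^{CH_*}$ sets $N$ and net elements up to level $I$. Each is determined by at most $\ell(v+2)$ signs of sparse linear forms.

*Coupling.* Let $m=\lceil C\tau(H_*+u)\rceil$. Form $\bar x_t=x_t^{[m]}$, using a separate independent copy of the innovations for each $t$. By (B), with probability at least $1-e^{-u}$, all the functions just counted take the same values at $x_t$ and $\bar x_t$ for all $t\le n$. The sequence $\bar x_t$ is $m$-dependent with marginal law $Q$.

Let $f$ take values in $\{-1,0,1\}$, let it be determined by $J$ signs, and suppose that $Q(f\ne0)\le\delta$. Redrawing all but the latest $k$ innovations of $\bar x_k$ makes it independent of $\bar x_0$. Therefore
$$|\operatorname{cov}\{f(\bar x_0),f(\bar x_k)\}|\le2\min\{\delta,2Je^{-k/\tau}\}.$$
A block of $l\le m$ consecutive terms thus has variance at most $l\sigma^2$, where $\sigma^2=\min\{m\delta,C\tau\sqrt{J\delta}\}$. Apply Bernstein's inequality separately to the odd and the even blocks of length $m$. With probability at least $1-4e^{-w}$,
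$$\Big|n^{-1}\sum_{t=1}^nf(\bar x_t)-\int f\,dQ\Big|\le C\big(\sigma\sqrt{w/n}+mw/n\big).\tag{11}$$

*Chaining.* Apply (11) to the indicators $1_N$, with $\sigma^2\le Cm/n$ and $w=CH_*+u$. This bounds the deviation of $\rho_b-\pi_Ib$ by $Cm(H_*+u)/n$, uniformly in $b$.

Next apply (11) to $\pi_0b$ and to the links $\pi_ib-\pi_{i-1}b$ for $i\le I$. Here $\sigma^2\le C\tau2^{-i/2}$, and we take $w=w_i=C(i+1)H+u$. The total failure probability is at most $Ce^{-u}$, and the bounds add up to at most
$$C\sqrt{\tau(H+u)/n}+Cm(H+u)(\log n)^2/n.$$
This proves (10).

Now let the process and $B$ be fixed, so that the nets do not depend on $n$. Starting the chain at level $i_0$ shows that, with probability at least $1-Ce^{-u}$, $\sqrt n$ times the uniform deviation of $\rho_b-\pi_{i_0}b$ is at most $C\sum_{i>i_0}2^{-i/4}\sqrt{\tau w_i}+o(1)$. This is small for large $i_0$.

By (B), $\sum_k\|E\{\rho_k(b)|\mathcal F_0\}-R(b)\|_2<\infty$ for each $b$. This condition gives finite dimensional Gaussian limits for a stationary ergodic sequence (Gordin, 1969). The two facts together give weak convergence (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). Q.E.D.

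**Proof of Lemma 4** Suppose that some submanifold of dimension $q\le p$ has positive mass, and take $q$ minimal. Then proper analytic subsets of connected $q$-dimensional submanifolds are $\mu$-null. In particular, two $q$-dimensional submanifolds have the same germ at almost every common point.

Let $\mathcal M$ be a countable union of connected $q$-dimensional submanifolds, each of positive mass, with $\mu(\mathcal M)$ maximal. Each $f_e$ is locally biholomorphic, so maximality gives $\mu(f_e^{-1}\mathcal M\setminus\mathcal M)=0$. Hence $X_1\in\mathcal M$ implies $X_0\in\mathcal M$ almost surely. By stationarity and ergodicity, $\mu(\mathcal M)=1$. So almost every $x$ carries a germ $M_x$, and almost surely $f_{\varepsilon_1}$ maps $M_{X_0}$ onto $M_{X_1}$.

Let $V_x$ be the intersection of the tangent space of $M_x$ with $\{0\}\times\mathbb C^p$. The triangular form of the derivative gives $V_{X_0}=\Phi^kV_{X_{-k}}$ for every $k$. By Kolmogorov's zero-one law, $V_{X_0}$ is a constant subspace $V$, and $\Phi V=V$. Its dimension is $q$ or $q-1$.

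Suppose that $\dim V=q$. On each manifold in $\mathcal M$, the differential $d\xi$ then vanishes on a set of positive mass, and hence identically. So $\xi_0$ has an atom. The atoms of maximal mass form a finite set. By stationarity, the increasing map $\xi\mapsto(\xi-\alpha_0)/c_1$ almost surely permutes this set, and therefore fixes each of its points. This makes $c_1$ constant, a contradiction.

So $\dim V=q-1<p$. There is then a nonzero complex row vector $a$ with $aV=0$ and $a\Phi=\lambda a$, where $\lambda\ne0$. Since $\mathbf e$ is a cyclic vector for $\Phi$, we may normalize so that $a\mathbf e=1$.

On each manifold in $\mathcal M$, the form $d\xi\wedge d(ay)$ vanishes almost everywhere, and hence identically, while $d\xi\ne0$ almost everywhere. Thus $ay=\psi_x(\xi)$ on $M_x$, for a holomorphic germ $\psi_x$. For $\xi$ near $\xi_0$,
$$\psi_{X_1}(\alpha_0+c_1\xi)=\lambda\psi_{X_0}(\xi)+\eta_1\sqrt\xi+w_1.$$

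Differentiate $N$ times, and put $A_t=\psi_{X_t}^{(N)}(\xi_t)$. For a constant $\kappa_N\ne0$,
$$c_1^NA_1=\lambda A_0+\kappa_N\eta_1\xi_0^{1/2-N}.$$
Let $\Pi_j=c_1\cdots c_j$, and take $N$ so large that $NE\log c_1<\log|\lambda|$. Then $\lambda^{-j}\Pi_j^N$ decays geometrically almost surely. Since $A_j$ is stationary, we can solve the equation forward in time:
$$-\frac{\lambda A_0\xi_0^{N-1/2}}{\kappa_N}=\eta_1+\sum_{j\ge1}\lambda^{-j}\eta_{j+1}\sqrt{\xi_j/\xi_0}\,\Big(\frac{\Pi_j\xi_0}{\xi_j}\Big)^N.$$
The series converges absolutely, because $\xi_j\ge\alpha_0$ and $\log^+|\eta_j|=o(j)$ almost surely.

For every $j\ge1$ we have $\Pi_j\xi_0<\xi_j$. By dominated convergence, the right side tends to $\eta_1$ as $N\to\infty$. The left side is a function of $X_0$, which is independent of $\eta_1$. So $\eta_1$ is constant, and hence so is $c_1$. This is again a contradiction. Q.E.D.
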